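# Directed Girth and the Stability of the Wang-Elia Algorithm

Claude

*Autonomous unpublished manuscript*

Abstract— **On a connected digraph with doubly stochastic weights, the dispersion dynamics of the Wang-Elia algorithm can be made stable exactly when all nonzero Laplacian eigenvalues lie in the sector $|\arg\lambda|<\pi/6$. This paper determines how long the shortest directed cycle of such a network can be, self-loops excluded, when the topology and the weights are chosen freely. For $N$ agents, the answer is $N^{3/5}(\log N)^{2/5}$ up to constant factors. For any fixed half-angle $\theta\in(0,\pi/2)$, it is $N^{\rho}(\log N)^{1-\rho}$ with $\rho=\pi/(2\pi-2\theta)$. The upper bound follows from a maximum principle and a return-time identity. The matching networks realize a truncated Weierstrass factor by balanced flows. If all agents have the same self-weight, the bound for the Wang-Elia algorithm improves to $O(N^{1/5}\log N)$.**

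## I. Introduction

In distributed optimization, a group of agents minimizes a sum of private costs by exchanging information over a network. The proportional-integral algorithm of Wang and Elia [1] does so with a constant stepsize, and its linear convergence and robustness were established in [2]. Liu, Bin, Notarnicola, Parisini, and Jiang [3] carried the convergence result over to uncertain linear agents on digraphs with doubly stochastic weights.

The theorem of [3] assumes that a certain dispersion matrix is Schur, and [3, Remark 3] observes that this fails on the directed cycle with six nodes. The cause is a sector condition on the Laplacian spectrum, found in continuous time by Gharesifard and Cortés [4, Lemma 5.1], who avoid it by raising the proportional gain. A designer who keeps the algorithm can still choose the weights. Undirected graphs, in which every edge lies on a cycle of length two, cause no difficulty. It is therefore natural to ask whether short cycles are necessary, or whether good weights can make up for their absence.

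Most known relations between cycles and eigenvalues confine the spectrum. The theorem of Kellogg and Stephens [5] bounds the sector in terms of the *longest* cycle, and recent localization results appear in [6], [7]. In the opposite direction, Kirkland [8] used the girth to bound the *modulus* of a subdominant eigenvalue from below. Yu et al. [9] proved that several cyclic families with prescribed weights have nonreal Laplacian eigenvalues. They also noted that unbalanced weights can make the spectrum of a directed cycle real. We know of no earlier result that forces an eigenvalue out of a given sector for all doubly stochastic weights on all digraphs of large girth.

Two results are proved here. The first is such an obstruction, with explicit constants. The second is a construction showing that the obstruction has the right order for every fixed half-angle in $(0,\pi/2)$, logarithmic factor included. In particular, the controller of [3] works on some networks in which every cycle has length at least a constant times $N^{3/5}(\log N)^{2/5}$, and its Schur hypothesis fails beyond that order.

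*Notations.* Logarithms are natural, $\mathrm i$ is the imaginary unit, and $\mathbb E$ denotes expectation. A Schur matrix has spectral radius less than one. For an angle $\theta$, set

$$\gamma=2-\frac{2\theta}{\pi},\qquad \rho=\frac1\gamma,\qquad \Omega=\{0\}\cup\{s\in\mathbb C:|\arg s|\le\pi-\theta\}.$$

Thus $\rho(\pi-\theta)=\pi/2$. Unless stated otherwise, $\theta\in(0,\pi/2)$ is fixed, and constants depend only on $\theta$.

## II. Problem Formulation

Consider $N\ge2$ agents on a digraph $\mathcal G$ with weight matrix $\mathcal A=[a_{ij}]$, where $a_{ij}>0$ if $(j,i)$ is an edge and $a_{ij}=0$ otherwise. Let $L=I-\mathcal A$. The *girth* of $\mathcal G$ is the least length of a directed cycle with at least two nodes. The self-weights $a_{ii}$ do not affect it.

*Assumption 1:* $\mathcal G$ is strongly connected, and all row and column sums of $\mathcal A$ equal one.

The reference generator of [3] is

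$$r^+=(I-\beta\bar L)r-\beta\bar Lq-\alpha\beta\Phi(y),\qquad q^+=q+\beta\bar Lr, \tag{1}$$

where $\bar L=L\otimes I_p$, $\alpha,\beta>0$, and $\Phi(y)$ stacks the local gradients at the agents' outputs. Let $L_\perp$ be the restriction of $\bar L$ to the orthogonal complement of the agreement subspace. The dispersion matrix is

$$A_\perp=\begin{bmatrix}I-\beta L_\perp&-\beta L_\perp\\ \beta L_\perp&I\end{bmatrix}.$$

Call $\mathcal G$ *$\theta$-sectorial* if it satisfies Assumption 1 and every nonzero eigenvalue of $L$ has $|\arg\lambda|<\theta$. The next lemma is the discrete-time form of [4, Lemma 5.1].

*Lemma 1:* Let Assumption 1 hold. If $\mathcal G$ is $\pi/6$-sectorial, then $A_\perp$ is Schur for all small $\beta>0$. Otherwise, its spectral radius exceeds one for every $\beta>0$.

*Proof:* The eigenvalues of $A_\perp$ are $1-\beta\lambda e^{\pm\mathrm i\pi/3}$, where $\lambda$ runs over the nonzero eigenvalues of $L$, all of which have positive real part. Their squared moduli are $1-2\beta|\lambda|\cos(\arg\lambda\pm\pi/3)+\beta^2|\lambda|^2$. ∎

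*Problem 1:* Find the order of growth of $g_\theta(N)$, the largest girth of a $\theta$-sectorial digraph with $N$ nodes.

## III. Network and Weight Design

This section develops the components of the extremal networks. Each network is obtained by closing a loop around an acyclic flow.

### A. Blocks

A *block with flow $\varphi$* is an acyclic digraph with positive flows on its edges. It consists of nodes and two terminals, a source called the inlet and a sink called the outlet. The total flow from the inlet is $\varphi$, and each node $i$ has equal inflow and outflow $d_i>0$.

Let a particle travel from the inlet to the outlet, choosing outgoing edges in proportion to their flows. The *transfer function* of the block is

$$F(s)=\mathbb E\prod_{i\text{ visited}}(1+s/d_i)^{-1},$$

and its *depth* is the least number of nodes that the particle can visit. Node $i$ is visited with probability $d_i/\varphi$, so the block has $-\varphi F'(0)$ nodes.

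Blocks can be joined at their terminals. An internal terminal with throughput $\varphi$ is then removed by replacing each pair of an incoming flow $a$ and an outgoing flow $b$ with a direct flow $ab/\varphi$. This preserves the law of the sequence of visited nodes. Hence series connection multiplies transfer functions, and parallel connection averages them in proportion to the flows. A *layer* of $k$ parallel nodes that share the flow $\varphi$ equally has transfer function $(1+ks/\varphi)^{-1}$.

*Lemma 2:* Suppose that a block has flow one, depth at least $g\ge2$, and $F(s)\ne1$ on $\Omega\setminus\{0\}$. Then there is a $\theta$-sectorial digraph with $-F'(0)$ nodes and girth at least $g$.

*Proof:* Let $(W_0)_{ij}$ be the flow from node $j$ to node $i$. Let $b$ and $c$ list the flows from the inlet and to the outlet, and let $\mathcal D=\operatorname{diag}(d_i)$. Since $d_i\le1$, the matrix $\mathcal A=I-\mathcal D+W_0+bc^\top$ is doubly stochastic. Every node lies on an inlet-outlet path, and every cycle contains the nodes of such a path. This gives strong connectivity and the girth bound. By acyclicity and the matrix determinant lemma,

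$$\det(sI+L)=\big(1-c^\top(sI+\mathcal D-W_0)^{-1}b\big)\prod_i(s+d_i)=(1-F(s))\prod_i(s+d_i).$$

This does not vanish on $\Omega\setminus\{0\}$. ∎

### B. Tapered Cascades

A long cascade of equal layers has exponentially large gain somewhere in $\Omega$. A power-law taper keeps the gain bounded. For $u\in\Omega$, we have

$$|1+u|\ge\sin\theta\,\max\{1,|u|\},\qquad -\log|1+u|\le\frac{\min\{1,|u|\}}{\sin\theta}. \tag{2}$$

The first inequality holds because $\Omega$ is at distance $\sin\theta$ from $-1$ and $\Omega\setminus\{0\}$ is invariant under inversion. The second follows from the first, using $\log(1+u)=\int_0^1u(1+tu)^{-1}dt$ when $|u|\le1$.

*Lemma 3:* There are constants $\varepsilon,\kappa\in(0,1]$ and $C_0$ with the following property. If $\mu_j\ge j^{-\gamma}$ and $\sum_{j=1}^n(\mu_j-j^{-\gamma})\le\varepsilon n^{1-\gamma}$, then

$$\Gamma_n(\sigma)=(1+\sigma)^{-2}\prod_{j=1}^n(1+\mu_j\sigma)^{-1}$$

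satisfies $|\Gamma_n(\sigma)|\le C_0\exp\big(-\kappa n\min\{1,|\sigma|n^{-\gamma}\}\big)$ on $\Omega$.

*Proof:* For $r>0$, put $f_r(t)=\log|1+re^{\mathrm i(\pi-\theta)}t^{-\gamma}|$. The classical integral

$$\int_0^\infty\log(1+ut^{-\gamma})\,dt=\frac{\pi u^\rho}{\sin\pi\rho},\qquad|\arg u|<\pi,$$

gives $\int_0^\infty f_r=0$. Since $f_r$ changes sign once, from positive to negative,

$$\psi(r):=\int_0^1f_r=-\int_1^\infty f_r>0.$$

The function $\psi$ is continuous and tends to infinity with $r$. Also, $\psi(r)/r\to\cos\theta/(\gamma-1)$ as $r\to0$. Thus $\psi(r)\ge2\kappa\min\{1,r\}$ for some $\kappa\in(0,1]$.

The function $f_r$ decreases to $\log\sin\theta$ and then increases to zero. Its variation on $[1,\infty)$ is therefore at most $\log(1+r)-2\log\sin\theta$. Moreover, $\int_0^1f_r\le\log(1+r)+\gamma$ and $\int_0^nf_r=n\psi(rn^{-\gamma})$. For $\sigma\in\Omega$ with $|\sigma|=r$, comparing the sum with the integral gives

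$$\sum_{j=1}^n\log|1+\sigma j^{-\gamma}|\ge\sum_{j=1}^nf_r(j)\ge2\kappa n\min\{1,rn^{-\gamma}\}-2\log(1+r)-C$$

for a constant $C$. By (2), replacing $j^{-\gamma}$ with $\mu_j$ changes the left side by at most $\varepsilon n^{1-\gamma}\min\{r,n^\gamma\}/\sin\theta$. Take $\varepsilon=\kappa\sin\theta$ and use $|1+\sigma|\ge\frac12(1+r)\sin\theta$. ∎

### C. Realization of Polynomials

We shall need to send the particle through $j$ copies of a block with a prescribed probability, which may be far smaller than the flow of one copy. The chains used below resemble Coxian representations of probability laws [10]. The added constraint is that every copy must carry its full flow.

*Lemma 4:* Let $P\ge2$ and $1\le d\le P$. Let $T_0=1$ and

$$1\ge T_1\ge T_2^{1/2}\ge\dots\ge T_d^{1/d}\ge1/P.$$

Let $Q(x)=\sum_{j=0}^dq_jx^j$ satisfy $Q(1)=1$ and $T_j/P\le q_j\le T_j$. Suppose that $m\ge P^{13}$ and that $mQ'(1)$ is an integer. If $z$ is the transfer function of a block with flow $1/m$, then $Q(z)$ is the transfer function of a block with flow one.

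*Proof:* Measure flows in units of $1/m$. A *chain* consists of $k$ copies of the block and links $p_1,\dots,p_{k-1}\in[0,1]$, with $p_0=p_k=0$. Copy $i$ receives $p_{i-1}$ from its predecessor and $1-p_{i-1}$ from the inlet, and it sends $1-p_i$ to the outlet. The flow that crosses exactly the window of copies $i,\dots,i+j-1$ is

$$(1-p_{i-1})\,p_i\cdots p_{i+j-2}\,(1-p_{i+j-1}).$$

We call it flow of length $j$.

We claim that, for $2\le k\le d$ and $0\le a\le\min\{1,mT_k\}$, some chain of $k$ copies carries flow $a$ of length $k$ and at most $mT_j/P^2$ of each length $j<k$. Put $r=T_k^{1/k}$. Since $T_j\ge r^j$, it suffices that each window of length $j<k$ carry at most $mr^jP^{-3}$. If $mr^k\ge P^3$, any links with product $a$ will do.

Otherwise, $r^k<P^{-10}$. Let $t$ be the least integer with $r^{t-1}\le P^{-3}$. Then $r^t>P^{-5}$, so $k>2t$. Set the first $t-1$ and the last $t-1$ links to one, and set the middle links to $a^{1/(k+1-2t)}$.

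A window with positive flow contains each end group of $t$ copies entirely or not at all. If its length is $j<k$, it therefore has $j\le k-t$ and at least $j-t$ middle links. For $j\le t$, its flow is at most $1\le mr^jP^{-3}$. For $j>t$, its flow is at most

$$(mr^k)^{(j-t)/(k+1-2t)}\le mr^jP^{-3}.$$

Indeed, the logarithms of both sides are affine in $j$, and the inequality holds at $j=t$ and at $j=k+1-t$. This proves the claim.

Now proceed through $k=d,\dots,1$. Let $a_k$ be $mq_k$ minus the flow of length $k$ already created. For $k\ge2$, add $\lfloor a_k\rfloor$ chains of $k$ copies with all links equal to one, and one chain from the claim for the fractional part of $a_k$. The earlier chains contribute at most $dmT_k/P^2\le mq_k$, so $0\le a_k\le mT_k$ at every step.

Each copy carries one unit of flow. Hence the number of copies used before the last step is $mQ'(1)-a_1$, and $a_1$ is an integer. Add $a_1$ single copies and a direct inlet-outlet edge with flow $mq_0$. The particle now crosses $j$ copies with probability $q_j$. ∎

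### D. Two Auxiliary Polynomials

The first polynomial imposes a delay of $\ell$ blocks without creating zeros in a prescribed disk. It is a truncated, slightly modified Weierstrass primary factor. Multiplying by a zero-free factor to obtain the form $1-(\text{nonnegative polynomial})$ is an idea from the nonnegative inverse eigenvalue problem [11].

We use the theorem of Bender and Canfield [12]: if $1,\xi_1,\xi_2,\dots$ is nonnegative and log-concave without internal zeros, then the coefficients of $\exp(\sum_k\xi_kx^k/k)$ are log-concave.

*Lemma 5:* Let $\ell,R\ge2$ be integers, $K=8(4R)^\ell$, $P\ge2K+2$, and $m\ge P^{13}$. There are polynomials $Q$ and $T$, with $Q$ satisfying the hypotheses of Lemma 4, such that

$$1-x^\ell Q(x)=(1-x)T(x),\qquad \ell+Q'(1)\le e\ell,\qquad \min_{|x|\le R}|T(x)|\ge2^{-K/2}.$$

*Proof:* For $\tau\in[0,\frac12]$, let

$$h(x)=\sum_{k=1}^{\ell-1}\frac{x^k}{k}+\tau\frac{x^\ell}{\ell},\qquad e^{h(x)}=\sum_{k\ge0}T_kx^k,\qquad T(x)=\sum_{k=0}^KT_kx^k.$$

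Set $T_k=0$ for $k<0$. Differentiating $(1-x)e^h$ gives

$$k(T_{k-1}-T_k)=(1-\tau)T_{k-\ell}+\tau T_{k-\ell-1},\qquad k\ge1. \tag{3}$$

So $(T_k)_{k\ge0}$ is nonincreasing and $T_0=\dots=T_{\ell-1}=1$. Differentiating $e^h$ gives $kT_k\ge T_{k-1}$, whence $T_k^{1/k}\ge1/k$. By [12], $(T_k)$ is log-concave, so $T_k^{1/k}$ is nonincreasing.

Define $Q$ by

$$x^\ell Q(x)=1-(1-x)T(x)=\sum_{k=\ell}^K(T_{k-1}-T_k)x^k+T_Kx^{K+1}.$$

Then $Q(1)=1$, and (3) yields $T_j/(2K+2)\le q_j\le T_{\ell+j-1}\le T_j$. Also, $\ell+Q'(1)=T(1)\le e^{h(1)}\le e\ell$. As $\tau$ goes from $0$ to $\frac12$, no $T_k$ decreases and $T_\ell$ increases by $1/(2\ell)\ge1/m$. Hence some $\tau$ makes $mQ'(1)$ an integer.

Finally, $|h|\le K/8$ on $|x|\le2R$, so $T_k\le e^{K/8}(2R)^{-k}$. For $|x|\le R$, it follows that $|T(x)|\ge e^{-K/8}-e^{K/8}2^{-K}\ge2^{-K/2}$. ∎

The second polynomial lets a deep block imitate a shallow one to high order.

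*Lemma 6:* Let $K\ge2$, $D=2K^2$, and $U(w)=D^{-1}\sum_{j=0}^{D-1}w^j$. Let finitely many numbers $b_i\ge0$ satisfy $\sum_ib_i\le1/(16D)$. There is a polynomial $V(w)=\sum_{j=0}^{D-1}v_jw^j$ with $|v_j-1/D|\le1/(2D)$ such that, for $w=1/(1+u)$,

$$V(w)=U(w)\prod_i(1+b_iu)+O(u^K)\quad\text{as }u\to0.$$

In particular, $V(1)=1$ and $V'(1)=(D-1)/2-\sum_ib_i$.

*Proof:* Let $X$ be uniform on $\{0,\dots,D-1\}$. Let $Y$, independent of $X$, be a sum of independent Bernoulli variables with means $b_i$. Then $U(w)\prod_i(1+b_iu)=\mathbb E(1+u)^{-(X-Y)}$. It suffices to obtain $\sum_jv_jp(j)=\mathbb Ep(X-Y)$ for all real polynomials $p$ of degree less than $K$.

Suppose that $|p(j)|\le1$ for $j=0,\dots,D-1$, and let $\|\cdot\|$ be the maximum norm on $[0,D-1]$. Markov's inequality gives

$$\|p'\|\le\frac{2(K-1)^2}{D-1}\|p\|\le\|p\|.$$

Thus $\|p\|\le1+\|p\|/2$, so $p$ and all its derivatives have norm at most two. By Taylor's formula,

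$$|\mathbb Ep(X-Y)-\mathbb Ep(X)|\le2(\mathbb Ee^Y-1)\le2(e^{1/(8D)}-1)\le\frac1{2D}.$$

By the Hahn-Banach theorem, the functional on the left has the form $\sum_j\delta_jp(j)$ with $\sum_j|\delta_j|\le1/(2D)$. Take $v_j=1/D+\delta_j$. ∎

## IV. Main Results

We first bound the girth for arbitrary weights, then assemble networks that meet the bound, and finally return to the closed loop of [3].

### A. Limitation Imposed by the Girth

*Proposition 1:* Let Assumption 1 hold, let $\theta\in[0,\pi/2)$, and suppose that all nonzero eigenvalues of $L$ satisfy $|\arg\lambda|\le\theta$. Then the girth $g$ satisfies

$$g\le\frac{2\cdot3^\rho}{\log2}\,N^\rho(\log16N)^{1-\rho}. \tag{4}$$

If $\theta=\pi/6$ and all $a_{ii}$ are equal, then also

$$g\le5N^{1/5}\log(768N). \tag{5}$$

*Proof:* Write $L=\mathcal D-W$, where $\mathcal D=\operatorname{diag}(d_i)$ and $W$ has zero diagonal. Rescale $L$ and relabel the nodes so that $d_1=\max_id_i=1$. Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $L$. With principal logarithms,

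$$H(s)=\sum_i\log(s+d_i)-\sum_i\log(s+\lambda_i)$$

is analytic for $|\arg s|<\pi-\theta$, and $|\operatorname{Im}H|\le2\pi N$ there.

Put $B(s)=(sI+\mathcal D)^{-1}W$. The absolute row sums of $B(s)$ are $d_i/|s+d_i|$, and $\operatorname{tr}B^k=0$ for $1\le k<g$. For $s>0$, we therefore have

$$H(s)=-\log\det(I-B(s))=\sum_{k\ge g}\frac{\operatorname{tr}B(s)^k}{k}. \tag{6}$$

By analytic continuation, the series also represents $H$ at the points of its domain where $\operatorname{Re}s>0$ or $|s|>2$. In particular, $|H|\le N2^{-g}$ when $|s|=3$.

We now use the classical two-constants argument. The function $\Psi=\tanh(H/(8N))$ satisfies $|\Psi|\le1$ throughout the domain and $|\Psi|\le2^{-g}$ on $|s|=3$. On the boundary rays, $\operatorname{Re}s^\rho=0$. The maximum principle on the truncated sector thus gives $|\Psi(s)\,2^{g(s/3)^\rho}|\le1$. Since $\tanh x\ge x/2$ on $[0,1]$,

$$\min\{1,H(s)\}\le16N\,2^{-g(s/3)^\rho},\qquad0<s\le3. \tag{7}$$

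For a lower bound on $H$, consider the continuous-time Markov chain with generator $-L$, started at node 1. Its stationary law is uniform. The time $\tau_1$ of its first return after leaving therefore has mean $N/d_1=N$ [13]. Let $B_1$ be $B$ without its first row and column. For $s>0$, a Schur complement gives

$$\det(I-B)=(1-\mathbb Ee^{-s\tau_1})\det(I-B_1).$$

The trace expansion shows that $0<\det(I-B_1)\le1$. By Jensen's inequality,

$$H(s)\ge\mathbb Ee^{-s\tau_1}\ge e^{-sN}.$$

Together with (7), this yields $g(s/3)^\rho\log2\le sN+\log16N$. The choice $s=(\log16N)/N\le3$ proves (4).

For (5), all $d_i$ equal one. Take $s=(2N)^{-1/3}$. Each term $(s/(s+\lambda_i))^3$ has nonnegative real part, and the zero eigenvalue contributes one. Hence

$$-\frac{s^3}{2}H'''(s)=\sum_i\frac{s^3}{(s+\lambda_i)^3}-\frac{Ns^3}{(s+1)^3}\ge\frac12.$$

By (6), $|H|\le H(s/2)$ on the disk of radius $s/2$ about $s$. Cauchy's estimate then gives $H(s/2)\ge1/48$. From (7), $g(s/6)^{3/5}\log2\le\log(768N)$, which implies (5). ∎

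*Remark 1:* Taking $\theta=0$ shows that, under Assumption 1, a real Laplacian spectrum requires $g=O(\sqrt{N\log N})$. The condition on column sums enters through the mean return time, and it cannot be dropped. A directed $N$-cycle with unbalanced weights $d_i$ has characteristic equation $\prod_i(1-\lambda/d_i)=1$. When the $d_i$ are widely separated, counting sign changes shows that all its roots are real.

### B. Networks With Large Girth

One tapered cascade has depth of order $n$ and order $n^\gamma$ nodes, which accounts for the factor $N^\rho$. The logarithm comes from placing $\ell$ cascades in series, with $\ell$ of order $\log n$. Lemma 5 supplies a compensator for the resulting delay. It needs too many copies of the cascade to be built directly, so we build it from a shallow imitation that can carry a small flow.

*Proposition 2:* There are constants $C_2$ and $\ell_0$ such that, for all integers $\ell\ge\ell_0$ and $n\ge e^{C_2\ell}$, some $\theta$-sectorial digraph has at most $C_2\ell n^\gamma$ nodes and girth at least $\ell n$.

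*Proof:* *1) Parameters.* Two integer constants $R,S\ge2$ will be fixed in step 3. Put

$$K=8(4R)^\ell,\qquad D=2K^2,\qquad P=2D,\qquad m=P^{13},$$

$$n_0=\Big\lceil\frac{D}{\kappa\sin\theta}\Big\rceil,\qquad n_1=\Big\lceil\Big(\frac{32\gamma Dn_0^\gamma}{\gamma-1}\Big)^{1/(\gamma-1)}\Big\rceil.$$

Then $D\le n_0\le n_1$. For $C_2$ large enough, the hypothesis gives $n\ge n_1mD$.

Let $M$ be the least multiple of $m$ with $M\ge2n^\gamma/\varepsilon$, so that $M\le3n^\gamma/\varepsilon$. Define $\mu_j$ by rounding $j^{-\gamma}$ up to a multiple of $m/M$ for $j\le n_1$, and up to a multiple of $1/M$ for $n_1<j\le n$. The total rounding error is at most $(n_1m+n)/M\le\varepsilon n^{1-\gamma}$. Thus Lemma 3 applies to $\Gamma_{n_0}$, $\Gamma_{n_1}$, and $\Gamma_n$.

Define $\nu$ by rounding $n_0^{-\gamma}$ down to a multiple of $mD/M$. Since $M\ge mDn_0^\gamma$, we have $\nu\ge n_0^{-\gamma}/2$. Consequently,

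$$D\nu\le D^{1-\gamma},\qquad\sum_{n_1<j\le n}\mu_j\le\frac{\gamma\,n_1^{1-\gamma}}{\gamma-1}\le\frac{\nu}{16D}. \tag{8}$$

Take $Q,T$ from Lemma 5. Take $U,V$ from Lemma 6 with $b_j=\mu_j/\nu$ for $n_1<j\le n$.

*2) The network.* With $\sigma=Ms$ and $w=(1+\nu\sigma)^{-1}$, define

$$z=\frac{\Gamma_{n_0}(\sigma)\Gamma_{n_1}(\sigma)U(w)}{1+S\sigma},\qquad\hat z=\frac{\Gamma_{n_0}(\sigma)\Gamma_n(\sigma)V(w)}{1+S\sigma},\qquad F=\hat z^{\,\ell}Q(z).$$

A factor $(1+t\sigma)^{-1}$ is a layer with flow $\varphi$ whenever $\varphi tM$ is a positive integer. The factor $U(w)$ is realized by $D$ parallel branches with flow $1/(mD)$, which have $0,\dots,D-1$ layers. The rounding in step 1 therefore makes $z$ the transfer function of a block with flow $1/m$.

A single node with flow $1/(\nu M)$ has transfer function $w$. Moreover, $\nu M\ge P^{13}$, and

$$\nu MV'(1)=\frac{\nu M(D-1)}2-\sum_{n_1<j\le n}M\mu_j$$

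is an integer. Lemma 4, with all $T_j=1$, realizes $V(w)$ with flow one. Hence $\hat z$ is realized with flow one and depth at least $n$. Lemma 4 also realizes $Q(z)$ with flow one. Thus $F$ is the transfer function of a block with flow one and depth at least $\ell n$.

*3) Bounds on $z$ and $\hat z$.* On $\Omega$, (2) gives

$$|U(w)|,\ |V(w)|\le\max\{1,|w|\}^D\le\exp\big(\kappa n_0\min\{1,|\sigma|n_0^{-\gamma}\}\big).$$

By Lemma 3, the numerators of $z$ and $\hat z$ are bounded by $C_0^2$ on $\Omega$.

The numerator $z_0$ of $z$ is a convex combination of products $\prod_i(1+t_i\sigma)^{-1}$ with $t_i\ge0$ and $\sum_it_i\le7+2\sum_{j\ge1}j^{-\gamma}$. So $z_0=1+O(|\sigma|)$ near zero, uniformly in all parameters. Together with the bound $C_0^2$, this gives $|z_0-1|\le C_1|\sigma|$ on $\Omega$, where $C_1$ does not depend on $R$, $S$, $\ell$, or $n$.

Fix $R\ge C_0^2/\sin\theta$ and $S\ge\max\{C_1+1,C_0^2+2\}$. Since $1-z=(S\sigma+1-z_0)/(1+S\sigma)$, the following hold for $\sigma\in\Omega$:

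$$|z|<1,\quad|\hat z|<1\qquad\text{if }|\sigma|\ge1, \tag{9}$$

$$|z|\le R,\quad|1-z|\ge\frac{|\sigma|}{1+S}\qquad\text{if }|\sigma|\le1. \tag{10}$$

*4) Location of the spectrum.* Let $\sigma\in\Omega$. If $|\sigma|\ge1$, then $|F|<1$ by (9), because the coefficients of $Q$ are nonnegative and sum to one.

To treat $|\sigma|\le1$, consider the rational function

$$\frac{\hat z}{z}=\frac{V(w)}{U(w)\prod_{n_1<j\le n}(1+\mu_j\sigma)}.$$

By (8), the functions $U(w)$, $V(w)$, and the product tend to one as $\ell\to\infty$, uniformly in $n$ and on the whole disk $|\sigma|\le2$. For large $\ell$, the function $\hat z/z-1$ is therefore analytic and bounded by one on this disk. By Lemma 6, it vanishes to order at least $K$ at zero. The Schwarz lemma gives $|\hat z/z-1|\le(|\sigma|/2)^K$. Hence $\Delta=1-(\hat z/z)^\ell$ satisfies $|\Delta|\le2^{\ell-K}|\sigma|$ for $|\sigma|\le1$.

By Lemma 5,

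$$1-F=\Delta+(1-\Delta)(1-z)T(z).$$

For $\sigma\in\Omega$ with $0<|\sigma|\le1$, (10) now gives

$$|1-F|\ge|\sigma|\Big(\frac{2^{-K/2}}{2(1+S)}-2^{\ell-K}\Big),$$

which is positive for large $\ell$. Thus Lemma 2 applies.

*5) Size.* The functions $z$ and $\hat z$ have the same derivative with respect to $\sigma$ at zero, and its modulus is at most $S+C_1$. The number of nodes is therefore

$$-\frac{dF}{ds}(0)\le M(S+C_1)\big(\ell+Q'(1)\big)\le\frac{3e(S+C_1)}{\varepsilon}\,\ell n^\gamma.$$

Enlarging $C_2$ completes the proof. ∎

### C. The Extremal Girth and the Closed Loop

The two propositions solve Problem 1.

*Theorem 1:* For each $\theta\in(0,\pi/2)$, there is $c_\theta>0$ such that, for all $N\ge2$,

$$c_\theta N^\rho(\log N)^{1-\rho}\le g_\theta(N)\le9N^\rho(\log16N)^{1-\rho},\qquad\rho=\frac{\pi}{2(\pi-\theta)}.$$

*Proof:* The upper bound follows from (4). For large $N$, take

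$$\ell=\Big\lfloor\frac{\log N}{4C_2}\Big\rfloor,\qquad n=\Big\lfloor\Big(\frac{N}{C_2\ell}\Big)^\rho\Big\rfloor.$$

Since $\rho>1/2$, we have $n\ge N^{1/4}\ge e^{C_2\ell}$. Proposition 2 gives a digraph with at most $N$ nodes and girth of the required order.

To reach exactly $N$ nodes, repeatedly add a twin of some node. Give the twin a small fraction $\eta$ of each flow between that node and the other nodes, and adjust the self-weights. This preserves Assumption 1 and does not decrease the girth. As $\eta\to0$, the new Laplacian tends to $\operatorname{diag}(L,0)$, so exactly two eigenvalues approach zero. One of them equals zero. The other is real by conjugate symmetry, and hence positive. The digraph thus remains $\theta$-sectorial for small $\eta$.

Undirected graphs give $g_\theta(N)\ge2$, so the finitely many remaining values of $N$ are covered by decreasing $c_\theta$. ∎

*Corollary 1:* Consider (1) in closed loop with the agents and internal-model controllers of [3], under the standing hypotheses of that paper. These are Lipschitz local gradients, a strongly convex total cost, stabilizable and nonresonant agents, and sufficiently small parametric uncertainty.

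1) Suppose that a digraph has girth greater than $6N^{3/5}(\log16N)^{2/5}$. Then, for all weights satisfying Assumption 1 and all $\beta>0$, the spectral radius of $A_\perp$ exceeds one. With quadratic costs, the closed loop is unstable for all sufficiently small $\alpha>0$.

2) For every $N\ge2$, there are a weighted digraph with girth at least $c_{\pi/6}N^{3/5}(\log N)^{2/5}$ and a value $\beta>0$ such that, for all sufficiently small $\alpha>0$, every output converges linearly to the minimizer.

*Proof:* The first assertion of 1) follows from (4) and Lemma 1. With quadratic costs, the closed-loop matrix is continuous in $\alpha$. At $\alpha=0$, it is block triangular with $A_\perp$ as a diagonal block, which proves the second assertion. For 2), Theorem 1 and Lemma 1 make $A_\perp$ Schur. Under the standing hypotheses, [3, Theorem 1] states that this implies linear convergence for all small $\alpha$. ∎

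*Remark 2:* Every angle in Theorem 1 corresponds to a version of (1). Multiply the term $\beta\bar Lr$ in the first equation by a gain $k\in(0,2)$, as in the parametrization of [4]. The computation in Lemma 1 then gives $\theta=\arcsin(k/2)$. For $k\ge2$, the same computation shows that a small $\beta$ works on every digraph satisfying Assumption 1, so there is no girth restriction.

## V. Examples

Join layers of sizes $k_1,\dots,k_g$ in a cycle with flow one. By the determinant formula in Lemma 2, each Laplacian eigenvalue either equals some $1/k_j$ or solves $\prod_j(1-k_j\lambda)=1$.

The sizes $(1,1,1)$ give the directed triangle, with nonzero eigenvalues $(3\pm\mathrm i\sqrt3)/2$. Their arguments are $\pm\pi/6$, so no $\beta$ makes $A_\perp$ Schur. The sizes $(1,1,2)$ give the same girth, but the nonzero eigenvalues are $1/2$ and $(5\pm\mathrm i\sqrt7)/4$. Here $A_\perp$ is Schur exactly when $0<\beta<(5-\sqrt{21})/8$.

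The six-cycle of [3, Remark 3] can be repaired by replacing one node with a layer of 67 nodes. On the circle $|\lambda-1|=1/2$, we have $|(1-\lambda)^5(1-67\lambda)|>1$. By Rouché's theorem, the five nonzero roots lie inside this circle, and hence in the sector $|\arg\lambda|<\pi/6$. For girth $g$, the same argument uses a layer of $2^g+3$ nodes. Theorem 1 shows that the least possible number of nodes has order $g^{5/3}/(\log g)^{2/3}$.

## VI. Conclusions

With freely chosen doubly stochastic weights, the largest girth compatible with stable Wang-Elia dispersion dynamics has order $N^{3/5}(\log N)^{2/5}$. The corresponding order has been determined for every sector of half-angle in $(0,\pi/2)$. By (5), the extremal networks for the Wang-Elia algorithm need unequal self-weights when $N$ is large.

The girth bound is a necessary condition and does not characterize the admissible topologies. The construction gives no estimate of the stability margin. The sharpness of (5), and of (4) for real spectra, remains open.
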